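# Label-consistent $k$-median and $k$-means with exact budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering that is already in use cannot be replaced freely when the data change. The *label-consistent $k$-clustering* problem asks for $k$ centers and an assignment that minimize the sum of $p$-th powers of distances, while at most $b$ points leave the center given to them by a historical clustering. A 3-approximation is known for the $k$-center objective. For $k$-median and $k$-means, no polynomial-time constant-factor approximation that respects both $k$ and $b$ was known.

For every fixed $p\ge1$ and $\epsilon>0$, we give a randomized polynomial-time algorithm that opens exactly $k$ centers, relabels at most $b$ points, and with high probability has ratio $1+3^p/2+\epsilon$. This is $2.5+\epsilon$ for $k$-median and $5.5+\epsilon$ for metric $k$-means. Assuming the Small Set Expansion Hypothesis, we also show that ratio $2-\epsilon$ is NP-hard to achieve, even on ultrametrics. On ultrametrics our algorithm has the matching ratio $2+\epsilon$.

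## 1 Introduction

Clusterings are often maintained for a long time. Once one has been published, people and programs depend on its labels, and an update has to improve the fit without changing too many of them.

As an example, consider patients assigned to $k$ clinics. After the population shifts, a planner may close some clinics and open others to reduce total travel, but may have promised that at most $b$ patients will change clinic. Neither limit can be exceeded.

Gadekar, Gionis and Marette (2025) formalized this task as *label-consistent $k$-clustering*. They defined it for every $\ell_p$ objective, gave a 3-approximation for $k$-center, and asked about $k$-median and $k$-means. Chakraborty et al. (2025) introduced a slightly more general model independently. Their $k$-median algorithms either lose a logarithmic factor or exceed one of the two budgets. A recent survey of the known bounds lists no algorithm for $k$-means (Gadekar et al., 2026, Table 1).

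The problem presents two difficulties. First, the budgets oppose each other: closing a surplus center may relabel too many points, and keeping more labels may require another center. The standard linear program has an unbounded integrality gap. Second, a point that keeps its label pays the distance to its historical center, even when a closer center is open.

We show that the first difficulty can be handled at an arbitrarily small loss, while the second makes approximation harder. Ratios refer to the sum of $p$-th powers of distances. Our contributions are the following.

- For fixed $p\geq 1$ and $\epsilon>0$, we give a randomized polynomial-time $(1+3^p/2+\epsilon)$-approximation that meets both budgets (Theorem 2). After taking $p$-th roots, the ratio is below 3 for small $\epsilon$. The factor known for $k$-center therefore holds for each finite $p$ as well.
- Under the Small Set Expansion Hypothesis, we prove hardness of approximation within $2-\epsilon$ (Theorem 1). Recent preprints give ratios below 2 for ordinary $k$-median, so label consistency strictly raises its approximation threshold.
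- The hard instances are ultrametrics, on which our algorithm has ratio $2+\epsilon$. Under the same hypothesis, the threshold on ultrametrics is exactly 2.

The results are theoretical. The exponent of the running time depends on $p$ and $\epsilon$ and is very large.

## 2 Related work

**Label-consistent clustering.** Let HIST denote the cost of the historical clustering. For $k$-median, Chakraborty et al. (2025) obtain cost $O(\log k)(\mathrm{OPT}+\mathrm{HIST})$, or $O(\log n)\,\mathrm{OPT}$, with both budgets met. They obtain $10\,\mathrm{OPT}+\mathrm{HIST}$ with either $k+1$ centers or $(1+\epsilon)b$ relabelings, and they prove the integrality gap mentioned above. Gadekar et al. (2026) give a $(2+\epsilon)$-approximation for $k$-median in time $f(k,\epsilon)\,n^{O(1)}$. Their polynomial-time algorithms concern *map consistency*, where a center may move without relabeling its points.

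**Other notions of consistency.** Evolutionary clustering adds a smoothness term to the objective (Chakrabarti et al., 2006). Lattanzi and Vassilvitskii (2017) count changes to the set of centers. Neither imposes a hard limit on relabeled points.

**Unconstrained clustering.** For metric $k$-median, Buhai et al. (2026) report ratio $1.95$, and OpenAI (2026) reports $1+2/e+\epsilon$. For metric $k$-means, Anand et al. (2026) obtain $4.9+\epsilon$.

We build on the iterative randomized rounding of Byrka et al. (2026a,b), which has ratio $(3^p+1)/2$. The basic sampling process of Section 4.3 and the form of its potential function are theirs. They also modify the process to open only $k+O(1)$ centers. We extend the potential to points that keep their labels, and we control the number of centers and the number of kept labels together. All properties of the process that we use are proved here.

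**Clustering with side constraints.** Li and Svensson (2016) showed how to remove a constant number of surplus centers in $k$-median, and used such a surplus to handle centers on which many others depend. Our density radii follow the preprocessing of Kumar (2012) and Krishnaswamy et al. (2018) for knapsack median. For several side constraints, Harris et al. (2017) and Gupta et al. (2020) give pseudo-approximations.

## 3 Label-consistent $k$-clustering

**Clustering.** Let $(X,d)$ be a metric space on $n$ points, and fix $p\ge1$. A $k$-clustering is a pair $(C,\ell)$ with $C\subseteq X$, $|C|=k$ and $\ell:X\to C$. Its cost is $\sum_j d(j,\ell(j))^p$. The cases $p=1$ and $p=2$ are $k$-median and metric $k$-means. We treat arithmetic on distances and their $p$-th powers as exact.

**Definition 1 (Label-consistent $k$-clustering; Gadekar et al., 2025).** The input is $(X,d)$, an integer $k$, a budget $b\le n$, and a historical $k$-clustering $(H,h)$ of $X$. A $k$-clustering $(C,\ell)$ *keeps* a point $j$ if $\ell(j)=h(j)$. It is *feasible* if it keeps at least $n-b$ points. The goal is a feasible $k$-clustering of minimum cost, denoted OPT.

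**Choosing the labels.** Write $X_i=\{j:h(j)=i\}$ for every $i\in X$. For $t\in[0,1]^X$ and $S\subseteq X$, define
$$\mathrm{val}_t(S)=\sum_{j:\,h(j)\in S}t_j\,d(j,h(j))^p+\sum_j\bigl(1-t_j\mathbf 1[h(j)\in S]\bigr)\,d(j,S)^p .$$
This is the cost when each point $j$ whose historical center is open is kept to the extent $t_j$.

**Lemma 1.** *Let $|S|=k$ and $\sum_{j:h(j)\in S}t_j\ge n-b$. A feasible clustering with centers $S$ and cost at most $\mathrm{val}_t(S)$ can be found by sorting, without knowing $t$.*

*Proof.* Keeping $j$ costs $d(j,h(j))^p-d(j,S)^p\ge0$ more than sending it to its nearest center. Among the points with $h(j)\in S$, keep the $n-b$ with the smallest differences. No fractional choice of total at least $n-b$ is cheaper. ∎

**Hardness.** In a graph, let $e(A,B)$ count the ordered adjacent pairs in $A\times B$. The *Small Set Expansion Hypothesis* (Raghavendra and Steurer, 2010) states that for every $\eta>0$ there is $\delta>0$ such that the following is NP-hard. Given a $D$-regular graph on $N$ vertices, with $q=\delta N$, decide whether some set $A$ of $q$ vertices has $e(A,A)\ge(1-\eta)Dq$, or all such sets have $e(A,A)\le\eta Dq$.

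**Theorem 1.** *Assume the Small Set Expansion Hypothesis. For all fixed $p\ge1$ and $\epsilon>0$, approximating label-consistent $k$-clustering within $2-\epsilon$ is NP-hard, even on ultrametrics with two nonzero distances.*

The proof is in Appendix A.1.

## 4 Algorithms

Put $\rho=1+3^p/2$ for general metrics, and $\rho=2$ for ultrametrics.

**Theorem 2.** *For all fixed $p\ge1$ and $\epsilon>0$, there is a randomized polynomial-time algorithm for label-consistent $k$-clustering whose output is always feasible and has cost at most $(\rho+\epsilon)\,\mathrm{OPT}$ with probability at least $1-2^{-n}$.*

**Notation.** $\mathrm{Ball}(j,r)$ is the closed ball of radius $r$ around $j$. For a vector $y$ we write $y(A)=\sum_{i\in A}y_i$. Constants in $O(\cdot)$ depend only on $p$, and $\epsilon$ is assumed sufficiently small.

### 4.1 Overview of the GuessAndRound algorithm

The algorithm has three phases.

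**(i) Guess phase.** We make a constant number of guesses about an optimal solution. They determine a linear program in which candidate centers that compete with each other keep nearly the same number of points, up to a width $\omega$. The program leaves a few centers unused when needed, and it has a surplus of kept points proportional to $\omega$.

**(ii) Round phase.** We round the program, with a constant error in the number of centers and an error of a constant times $\omega$ in the number of kept points.

**(iii) Fill phase.** We add centers from a guessed reserve until there are exactly $k$. The surplus pays for the rounding error.

> **Algorithm 1: GuessAndRound**
>
> 1. Let $L,\xi$ be the constants of Theorem 3. If $k<L+2$ or $n-k<2L$, try all center sets and return the best feasible clustering.
> 2. For each template listed by Lemma 2, solve its linear program, if feasible.
> 3. Round the solution to a set $S$ by Theorem 3.
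> 4. Add points of the template's reserve until $|S|=k$, if possible, and assign labels by Lemma 1.
> 5. Repeat steps 3–4 a sufficiently large constant times $n$ times. Return the best feasible clustering found, or $(H,h)$ if there is none.

### 4.2 Analysis

A *fractional clustering* is a pair $(x,y)$ with $0\le x_{ij}\le y_i\le1$ and $\sum_ix_{ij}=1$ for all $j$. Its cost is $\mathrm{LP}=\sum_j\mathrm{LP}_j$, where $\mathrm{LP}_j=\sum_ix_{ij}d(i,j)^p$.

A *template* consists of disjoint subsets of $X$: a *fixed set* $O$, a *pool* $P$, a *reserve* $V$, and some *groups*. It also specifies numbers $U$, $k^\circ$ and $\omega\ge0$, an integer *cap* $\bar w$ for the pool, and a cap for each group. Let $\bar w_i$ be the cap of the pool or group containing $i$.

For a constant $\zeta>0$, the template's linear program minimizes LP over fractional clusterings supported on $O$, $P$ and the groups, subject to
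$$y_i=1\ \ (i\in O),\qquad y(B)=1\ \ (B\text{ a group}),\qquad y(X)=k^\circ,$$
$$(\bar w_i-\omega)y_i\le\sum_{j\in X_i}x_{ij}\le\bar w_iy_i,\qquad \sum_{j\in X_i}x_{ij}d(i,j)^p\le\zeta Uy_i\qquad(i\text{ in }P\text{ or a group}),\tag{1}$$
$$\sum_jx_{h(j)j}\ge n-b+L\omega-(k-k^\circ)\bar w.\tag{2}$$

**Lemma 2.** *Fix $\epsilon,\xi>0$ and an integer $L\ge1$. There is a constant $\zeta\in(0,\epsilon/L]$ such that, if $n-k\ge2L$, we can list templates in polynomial time, one of which has these properties:*

- *(a) $U\le2\,\mathrm{OPT}$, and the linear program has value at most $(1+\epsilon)\mathrm{OPT}$.*
- *(b) The diameter of each group is at most $\xi$ times its distance from $O$, $P$ and the other groups.*
- *(c) Either $P=\emptyset$ and $k^\circ=k$, or $k^\circ=k-L$.*
- *(d) $|V|=2L$, and each $v\in V$ can keep $\bar w$ points of $X_v$ at total cost at most $\zeta U$.*

The proof is in Appendix A.2.

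For a fractional clustering, define
$$t_j=\frac{x_{h(j)j}}{y_{h(j)}}\quad(0\text{ if }y_{h(j)}=0),\qquad f_i=\sum_{j\in X_i}t_j\,d(i,j)^p .$$
Let $f_{\max}$ be the largest $f_i$ with $y_i<1$, or 0 if there is none. A set $B\subseteq\operatorname{supp}y$ is *$\xi$-isolated* if $y(B)=1$ and $\operatorname{diam}B\le\xi\,d(B,\operatorname{supp}y\setminus B)$.

**Theorem 3.** *For all fixed $p\geq1$ and $\epsilon>0$ there are an integer $L$ and $\xi>0$ as follows. Given a fractional clustering with $y(X)\ge2$ and any $a\in[0,1]^X$, a randomized polynomial-time algorithm finds, with probability at least a positive constant, a set $S\subseteq\operatorname{supp}y$ such that:*

- *(a) $\bigl||S|-y(X)\bigr|\le L$ and $a(S)\le\langle a,y\rangle+L$;*
- *(b) $|S\cap B|=1$ for every $\xi$-isolated set $B$;*
- *(c) $\mathrm{val}_t(S)\le(\rho+\epsilon)\mathrm{LP}+Lf_{\max}$.*

*Proof of Theorem 2.* Consider the template of Lemma 2 and an optimal solution $(x,y)$ of its program. Let $w_i=t(X_i)$. For $i\in\operatorname{supp}y\setminus O$, put $a_i=(\bar w_i-w_i)/\omega$, which lies in $[0,1]$ by (1). Put $a_i=0$ elsewhere, and everywhere if $\omega=0$.

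Let $S$ be given by Theorem 3, and let $\Delta=|S|-k^\circ$. Each point of $O$, and the support of each group, is $\xi$-isolated. Thus $S$ contains $O$ and exactly one point of each group, and $\Delta=|S\cap P|-y(P)$. Therefore
$$w(S)=\langle w,y\rangle+\Delta\bar w-\omega\bigl(a(S)-\langle a,y\rangle\bigr)\ge n-b-(k-|S|)\,\bar w,$$
where we used (2) and $\langle w,y\rangle=\sum_jx_{h(j)j}$.

In the first case of Lemma 2(c) we have $|S|=k$. In the second, $0\le k-|S|\le2L$. Add $k-|S|$ points of $V$. For each, set $t_j=1$ on the $\bar w$ points given by Lemma 2(d); these values were previously zero. The hypothesis of Lemma 1 now holds.

By (1), $f_{\max}\le\zeta U$. The cost is thus at most
$$(\rho+\epsilon)(1+\epsilon)\mathrm{OPT}+3L\zeta U\le(\rho+O(\epsilon))\,\mathrm{OPT}.$$
Repetition gives the stated probability, and rescaling $\epsilon$ completes the proof. ∎

The proof also allows points without a historical label, as in the model of Chakraborty et al. (2025). Such a point belongs to no $X_i$ and has $t_j=0$, and $n-b$ is replaced by the number of labeled points minus $b$.

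### 4.3 Rounding with constant additive error

We now prove Theorem 3. In most of the space we can lower $y$ slightly at little cost, which makes room for the fluctuations of a random rounding. This fails around well-separated sets of mass close to one. We call these *bundles* and decide them last. The three lemmas of this section are proved in Appendices A.3–A.5.

#### 4.3.1 Bundles

Put $\gamma=\epsilon^p$. For each $j$, fix an order of $X$ by distance from $j$, and let $\mu_j\le y$ be the first unit of $y$-mass in this order. Define
$$r_j=\Bigl(\sum_i\mu_j(i)d(i,j)^p\Bigr)^{1/p},\qquad s_j=\min\{s:y(\mathrm{Ball}(j,s))\ge1+\gamma\}.$$
Then $r_j^p\le\mathrm{LP}_j$, $s_j>0$, and $|s_j-s_{j'}|\le d(j,j')$.

Call $j$ *borderline* if $K_0r_j<s_j\le K_0^2r_j$. The values $K_0=\epsilon^{-(p+3)2^l}$, for $0\le l<\lceil\epsilon^{-p-1}\rceil$, give disjoint sets of borderline points. Choose one for which their total $\mathrm{LP}_j$ is at most $\epsilon^{p+1}\mathrm{LP}$. Set
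$$K=K_0^2,\qquad\bar\eta=(\epsilon^2K)^{-p},\qquad\tau=\epsilon^{2p+1},\qquad\sigma=\epsilon(3K)^{-p},\qquad\delta=\sigma^2\epsilon^4 .$$
Note that $\sigma\le\bar\eta\le\epsilon^3\tau$ and $\tau\le\epsilon\gamma$. Take $\xi$ to be the minimum of $1/(2K)$ over all choices of $l$.

Call $j$ *tight* if $s_j>Kr_j$. Scan the tight points by nondecreasing $r_j$, and make $j$ a *leader* unless an earlier leader lies within distance $8r_j$. The *bundle* of a leader $u$ is $G_u=\operatorname{supp}y\cap\mathrm{Ball}(u,\epsilon^2s_u)$. Its *deficit* is $\eta_u=(1-y(G_u))^+$.

Points of $\mathrm{Ball}(u,\epsilon s_u)$ are *near* $u$, and points near no leader are *far*. Let $F$ be the part of $\operatorname{supp}y$ outside all bundles.

**Lemma 3.**

- *(a) Distinct leaders satisfy $d(u,u')\ge\max(s_u,s_{u'})/2$. Far points are not tight, and $(1+\sigma)y_i\le1$ for $i\in F$.*
- *(b) $y(G_u)<1+\gamma$ and $\eta_u\le(r_u/(\epsilon^2s_u))^p\le\bar\eta$.*
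- *(c) If $j$ is near $u$, then $r_u\le2r_j$ and $\sum_i\mu_u(i)d(i,j)^p\le(1+O(\epsilon))r_j^p$.*
- *(d) Every $\xi$-isolated set $B$ lies in a bundle $G_u$ with $\mu_u=y|_B$.*

#### 4.3.2 Sampling and balancing

The sampling process takes masses $y'\in(0,1]^F$, an initial set $S_0$ of open points, and weights $\lambda\ge0$ with $\langle\lambda,y'\rangle\le1$. Initially all points of $F$ are *alive*.

For an alive point $i$, let $N_i$ consist of $i$ and the alive points $e$ with $d(i,e)<d(i,S_0)$. Put $\phi_i=\min\{1,y'(N_i)\}$. Define $\theta_{ie}\in[0,1]$ so that $(\theta_{ie}y'_e)_e$ is the mass $\phi_i$ of $N_i$ that is nearest to $i$. In particular, $\theta_{ii}=1$. Let $\Phi=\sum_{i\text{ alive}}\lambda_iy'_i\phi_i$. These quantities are recomputed after every change.

> **Algorithm 2: Sample**
>
> Start with $T=E_1=\emptyset$. While some point is alive:
>
> 1. While adding an alive point to $S_0$ would lower $\Phi$ by at least $\delta^2$, add it to $S_0$ and to $E_1$. It stays alive.
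> 2. Perform one of the following events, with probability proportional to its rate.
>    - *Select* an alive $e$, at rate $y'_e$. Add $e$ to $S_0$ and to $T$. Each alive $i$ dies independently with probability $\theta_{ie}$.
>    - *Drop* an alive $i$, at rate $1-\phi_i$. Only $i$ dies.

Every event kills a point, so there are at most $n$ events. The next lemma refers to the final sets.

**Lemma 4.**

- *(a) $\Pr[i\in T]=y'_i$, $\Pr[i,e\in T]\le2y'_iy'_e$ for $i\ne e$, and $|E_1|\le\delta^{-2}$.*
- *(b) If $0\le g_i\le\min(\lambda_i,\delta)$ for all $i$, then $\operatorname{Var}g(T)\le5\delta$.*
- *(c) If $y'(F\cap\mathrm{Ball}(j,s))\ge1$, then $d(j,S_0)\le3s$.*
- *(d) Fix $j,h\in X$ and numbers $0\le x_i\le y'_i$, $i\in F$, of sum $m\le1$. Put $t=x_h/y'_h$, or $t=0$ if $h\notin F$. If $d(j,S_0)^p\le\bar D$ in every outcome, then*
$$\mathbb E\bigl[(1-t\mathbf 1[h\in T])\,d(j,S_0)^p\bigr]\le(1-m)\bar D+\sum_{i\in F}\bigl(\rho-\mathbf 1[i=h]\bigr)x_id(i,j)^p .$$

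The smaller coefficient of $h$ in (d) leaves room for the cost of keeping $j$. Without it, the $k$-median ratio would be 3.

The last lemma turns small relative errors into additive ones.

**Lemma 5.** *Given a positive vector $q$ and values $a$ in $[0,1]$ on a finite set, we can compute four* tests *$g$, with entries in $[0,1]$, as follows. Suppose that $v^-\le v^+$, $0<\varsigma<1$, and every test satisfies*
$$\bigl|\langle g,v^\pm\rangle-(1\pm\varsigma)\langle g,q\rangle\bigr|\le\tfrac{\varsigma}{3}\langle g,q\rangle+\beta .$$
*Then we can compute $v$ with $v^-\le v\le v^+$, $|\langle\mathbf 1,v-q\rangle|\le2\beta$ and $\langle a,v-q\rangle\le4\beta$.*

#### 4.3.3 Proof of Theorem 3

**Preparation.** A bundle with $\eta_u>0$ is *deficient*. For such a bundle, let $\bar a_u$ be the $y$-weighted mean of $a$ on $G_u$. Let $\nu_u\le y$ be the mass $(1+\tau)\eta_u$ that follows $G_u$ in the order of $u$. It lies within distance $s_u$ of $u$, and will serve the points near $u$ if the bundle is closed.

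Take the four tests of Lemma 5 for $(y,a)$ on $F$, and the four for $(\eta,1-\bar a)$ on the deficient bundles. Ignore tests that are identically zero. To tests of the first and second kind, respectively, associate the functions on $F$
$$\hat g_e=\frac{g_e}{\langle g,y\rangle},\qquad \hat g_e=\frac{\sum_ug_u\nu_u(e)}{2y_e\langle g,\eta\rangle}.$$
Each satisfies $\langle\hat g,y\rangle\le1$. Let $\lambda$ be one eighth of their sum. Call $e\in F$ *heavy* if $\lambda_e>\delta$, and *light* otherwise. Heavy points have total $y$-mass at most $1/\delta$.

Run Sample with $y'=(1-\sigma)y$ and with the leaders initially open. The leaders are only placeholders for their bundles. Independently, put each heavy $e$ in a set $E_2$ with probability $q_e=\min\{1,y_e\lambda_e/\delta\}\ge y_e$. Then $\mathbb E|E_2|\le1/\delta$.

Call an event *likely* if it fails with probability $O(\epsilon^2)$. We use a bounded number of likely events. The first is $|E_2|\le1/(\delta\epsilon^2)$. Put $\beta=4/(\delta\epsilon^2)$.

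**Balancing outside the bundles.** Let $v^-=\mathbf 1_T$. Let $v_i^+=1$ for $i\in T$, and $v_i^+=2\sigma y_i/(1-y'_i)$ otherwise. By Lemmas 3(a) and 4(a), $v^+\le1$ and $\mathbb Ev^\pm=(1\pm\sigma)y$.

Each $v_i^\pm$ is affine in $\mathbf 1[i\in T]$, with slope in $[0,1]$. Since $\hat g\le8\lambda$, Lemma 4(b) shows that the light part of $\langle g,v^\pm\rangle$ has variance at most $320\delta\langle g,y\rangle^2$. It is therefore likely within $\frac\sigma3\langle g,y\rangle$ of its mean. The heavy part is nonnegative with mean at most $2/\delta$, so it is likely within $\beta$ of its mean.

Lemma 5 with $\varsigma=\sigma$ gives $v$ such that
$$\mathbf 1_T\le v\le v^+,\qquad|v(F)-y(F)|\le2\beta,\qquad\sum_{i\in F}a_i(v_i-y_i)\le4\beta.\tag{3}$$

**Closing bundles.** Define
$$A_e=\begin{cases}\mathbf 1[e\in T]/y_e&e\text{ light},\\ \mathbf 1[e\in E_2]/q_e&e\text{ heavy},\\ 1&e\text{ in a bundle}.\end{cases}$$
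Then $1-\sigma\le\mathbb EA_e\le1$, and $\mathbb E[A_eA_{e'}]\le2$ for $e\ne e'$.

Given these values, each deficient bundle $u$ receives an *offer* from each $e$ independently with probability $\nu_u(e)A_e\le1$. Call $u$ *closable* if it has exactly one offer, and this offer comes from $F$ or from a bundle that has received no offer. Let $Z'_u$ count the offers to $u$, and let $Z_u$ indicate that $u$ is closable. Both are zero for other bundles. We have $\mathbb EZ'_u\le2\eta_u$.

An offer is wasted only if $u$ has a second offer, or if it comes from a bundle with an offer. An offer from a bundle is independent of everything else. Hence
$$\mathbb E[Z'_u-Z_u]\le2(2\eta_u)^2+2\eta_u\cdot2\bar\eta\le12\bar\eta\,\eta_u.\tag{4}$$

Fix a test $g$ of the second kind, and put $N=\langle g,\eta\rangle$. Conditioned on the values $A_e$, the mean of $\langle g,Z'\rangle$ is a constant plus $2N\sum_{e\in F}\hat g_ey_eA_e$. The light part of this last sum has variance at most $320\delta$. Its heavy part has variance at most $\sum_{q_e<1}(\hat g_ey_e)^2/q_e\le8\delta$. The expected conditional variance of $\langle g,Z'\rangle$ is at most $2N$. Thus
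$$\operatorname{Var}\langle g,Z'\rangle\le O(\delta)N^2+2N .$$

The mean of $\langle g,Z'\rangle$ is within $2\sigma N$ of $(1+\tau)N$. Apply Chebyshev's inequality, using $\sqrt{2N}/\epsilon\le\sigma N+\beta$, and apply Markov's inequality to (4). It is then likely that
$$\bigl|\langle g,Z\rangle-(1+\tau)N\bigr|\le\bigl(O(\sigma)+12\bar\eta/\epsilon^2\bigr)N+\beta\le\tfrac\tau3N+\beta .$$
Use Lemma 5 with $\varsigma=\tau$, upper vector $Z$, and lower vector $\frac{1-\tau}{1+\tau}Z$. It gives $z$ with
$$0\le z\le Z,\qquad|\langle\mathbf 1,z-\eta\rangle|\le2\beta,\qquad\langle\bar a,z-\eta\rangle\ge-6\beta.\tag{5}$$

**The final choice.** For every bundle, define a distribution $\mathcal D_u$ on its nonempty subsets.

- If $G_u$ is deficient, choose one point with probability proportional to $y$.
- Otherwise, lay out $G_u$ as consecutive half-open intervals of lengths $y_i$, starting at 0, in the order of $u$. For a uniform $\vartheta\in[0,1)$, choose the points covering $\vartheta$ and, if it is covered, $1+\vartheta$.

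In the second case the marginals are $y$, and the first point has distribution $\mu_u$.

Regard each bundle and each $i\in F\setminus T$ as an *item* with a distribution over *options*. Item $i$ takes $\{i\}$ with probability $v_i$, and $\emptyset$ otherwise. Bundle $u$ takes $\emptyset$ with probability $z_u$, and otherwise follows $\mathcal D_u$. Here $z_u=0$ unless $u$ is closable. Options of probability zero are discarded. By (3) and (5), $T$ together with the options has expected size within $4\beta$ of $y(X)$, and expected $a$-value at most $\langle a,y\rangle+10\beta$.

Give an option $I$ the *charge* $f(I)$. For bundle $u$, add $\sum_{j\text{ near }u}d(j,I)^p$ if $I\ne\emptyset$. If $I=\emptyset$, add $\sum_{j\text{ near }u}(1+\epsilon)^pd(j,e)^p$, where $e$ made the offer to $u$.

Minimize the expected charge over the option probabilities, holding the expected size and $a$-value fixed. This linear program has one equation per item and two more. A basic optimal solution therefore splits at most two items. Give each of these its cheapest supported option, which changes the size and the $a$-value by at most 4 in total.

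Let $S$ be the union of $T$, $E_1$, $E_2$ and the chosen options. Property (a) holds for any
$$L\ge10\beta+4+\delta^{-2}+1/(\delta\epsilon^2).$$
Take $L$ large enough for all choices of $K_0$. By Lemma 3(d), an isolated set lies in a bundle that is not deficient, and every option of that bundle meets it exactly once. This proves (b).

**Cost of kept and near points.** Suppose that $j$ is near $u$, and that $u$ is closable with offer $e$. If $e\in F$, then $e\in S$. If $e\in G_{u'}$, then $S$ meets $G_{u'}$, which has diameter at most $2\epsilon^2s_{u'}$. Lemma 3(a) gives $d(j,e)\ge s_{u'}/4$. In both cases
$$d(j,S)\le(1+\epsilon)\,d(j,e).\tag{6}$$

It follows that $f(S)+\sum_{j\text{ near}}d(j,S)^p\le\Xi_1+Lf_{\max}$, where
$$\Xi_1=\sum_{i\in F}f_iv_i^++\sum_u\Bigl(\mathbb E_{I\sim\mathcal D_u}\mathrm{charge}_u(I)+Z_u\,\mathrm{charge}_u(\emptyset)\Bigr).$$
This variable is defined whether or not the likely events occur.

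The terms involving $f$ have expectation at most $(1+O(\epsilon))\sum_jx_{h(j)j}d(j,h(j))^p$. A point $j$ near $u$ contributes in expectation at most
$$(1+O(\epsilon))\Bigl(\sum_i\mu_u(i)d(i,j)^p+\tau\eta_u(2s_u)^p\Bigr)\le(1+O(\epsilon))\,r_j^p,$$
by Lemma 3(b,c). Including its share of $f$, it contributes at most $(2+O(\epsilon))\mathrm{LP}_j$.

**Cost of far points.** Let $j$ be far. For $i\in G_u$ we have $d(i,u)\le\epsilon\,d(j,u)$, so $d(j,u)\le d(j,i)/(1-\epsilon)$. If $\mathrm{Ball}(j,s_j)$ meets a bundle, a leader therefore lies within $2s_j$. Otherwise Lemma 4(c) applies. In either case $d(j,S_0)\le3s_j$.

Apply Lemma 4(d) with $h=h(j)$ and $x_i=(1-\sigma)x_{ij}$. For $\bar D$, take the minimum of $(3s_j)^p$ and the values $d(j,u)^p$ over all leaders. We have
$$1-m\le\sigma+\sum_{i\notin F}x_{ij},\qquad\sigma(3s_j)^p\le\epsilon r_j^p .$$
Since $\rho-1\ge1$, the variable $M_j=(1-t_j\mathbf 1[h(j)\in T])\,d(j,S_0)^p$ satisfies
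$$\mathbb EM_j+x_{h(j)j}\,d(j,h(j))^p\le(\rho+O(\epsilon))\,\mathrm{LP}_j.\tag{7}$$

It remains to replace the leaders by actual centers. Only the leader $u$ nearest to $j$ matters, if there is one. If its bundle is not closed, then $d(j,S)\le(1+\epsilon)d(j,u)$. If it is closed, then (6), applied to $u$, gives $d(u,S)\le2s_u$. Hence $d(j,S)\le(3/\epsilon)\,d(j,u)$. The term of $j$ in the second sum of $\mathrm{val}_t(S)$ is thus at most
$$(1+\epsilon)^pM_j+(3/\epsilon)^pZ_uM_j .$$

By (7), the second terms of the borderline points have total expectation $O(\epsilon)\mathrm{LP}$. For every other far point, $M_j\le(3K_0r_j)^p$ always holds. Its second term has expectation at most
$$2\bar\eta\,(9K_0r_j/\epsilon)^p=2\bigl(9/(\epsilon^3K_0)\bigr)^pr_j^p=O(\epsilon)\,r_j^p .$$

Let $\Xi$ be $\Xi_1$ plus these bounds for all far points. Then $\mathbb E\Xi\le(\rho+O(\epsilon))\mathrm{LP}$, and $\mathrm{val}_t(S)\le\Xi+Lf_{\max}$ on the likely events. By Markov's inequality, $\Xi\le(1+\epsilon)\mathbb E\Xi$ with probability at least $\epsilon/2$. All requirements hold together with probability at least $\epsilon/2-O(\epsilon^2)$. Rescaling $\epsilon$ proves the theorem. ∎

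## 5 Conclusion and future work

For each fixed $p$, label-consistent $k$-clustering can be approximated within a constant in randomized polynomial time, with neither budget exceeded. For $k$-median in general metrics we do not determine the threshold: under the Small Set Expansion Hypothesis it lies between 2 and 2.5. Closing this gap remains open, as does obtaining comparable ratios with a practical running time.

## References

- A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, E. van Wijland (2026). Spectral dual fitting for $k$-means. arXiv:2607.14654.
- R.-D. Buhai, V. Cohen-Addad, H. Fleischmann, A. Gupta, A. Jubés Monforte, M. R. Pittu, M. Stouras, O. Svensson, L. Vogl (2026). A better-than-2 approximation for $k$-median, Parts I and II. arXiv:2610.18144, arXiv:2610.17172.
- J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang (2026a). $k$-Clustering via iterative randomized rounding. Preprint.
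- J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, Z. Wang (2026b). Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229.
- D. Chakrabarti, R. Kumar, A. Tomkins (2006). Evolutionary clustering. *KDD*.
- D. Chakraborty, H. Fichtenberger, B. Haeupler, S. Lattanzi, A. Norouzi-Fard, O. Svensson (2025). Clustering with label consistency. arXiv:2512.19654.
- A. Gadekar, A. Gionis, T. Marette (2025). Label-consistent clustering for evolving data. arXiv:2512.15210.
- A. Gadekar, A. Gionis, T. Marette, F. Nießen (2026). Map-consistent $k$-clustering. arXiv:2612.30729.
- R. Gandhi, G. Kortsarz (2015). On set expansion problems and the small set expansion conjecture. *Discrete Applied Mathematics* 194.
- A. Gupta, B. Moseley, R. Zhou (2020). Structural iterative rounding for generalized $k$-median problems. arXiv:2009.00808.
- D. G. Harris, T. Pensyl, A. Srinivasan, K. Trinh (2017). Dependent randomized rounding for clustering and partition systems with knapsack constraints. arXiv:1709.06995.
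- R. Krishnaswamy, S. Li, S. Sandeep (2018). Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. *STOC*.
- A. Kumar (2012). Constant factor approximation algorithm for the knapsack median problem. *SODA*.
- S. Lattanzi, S. Vassilvitskii (2017). Consistent $k$-clustering. *ICML*.
- S. Li, O. Svensson (2016). Approximating $k$-median via pseudo-approximation. *SIAM Journal on Computing* 45(2).
- OpenAI (2026). The approximation threshold for metric $k$-median. Preprint, github.com/openai/math.
- P. Raghavendra, D. Steurer (2010). Graph expansion and the unique games conjecture. *STOC*.

## A Omitted proofs

### A.1 Proof of Theorem 1

We encode the problem of choosing $q$ vertices that touch few edges, whose factor-2 hardness under the hypothesis is due to Gandhi and Kortsarz (2015).

Take a $D$-regular graph on $N$ vertices, with $q\ge2$, and put $M=\lceil(N+1)/\eta\rceil$. For each vertex $v$, create a *site* $v$ and a separate point $h_v$ that is its own historical center. For each ordered adjacent pair $(v,v')$, put in site $v$ a set of $M$ points with historical center $h_{v'}$. Distinct points of a site are at distance $1/n$, and all other distances are 1. This is an ultrametric. Set $k=N$ and $n-b=q(DM+1)$.

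Suppose that $|A|=q$ and $e(A,A)\ge(1-\eta)Dq$. Open $h_v$ for $v\in A$, keeping all its points, and open one point in each site outside $A$. The points of a pair $(v,v')$ pay 1 only if $v\in A$ or $v'\in A$. The cost is at most
$$(2Dq-e(A,A))M+N+1\le(1+2\eta)DqM .$$

Now suppose that all $q$-sets span at most $\eta Dq$ ordered pairs. Consider a feasible clustering, and let $A=\{v:h_v\text{ is open}\}$. Feasibility gives $|A|\ge q$. At least $|A|$ sites contain no center, and each of these costs $DM$. If $|A|\ge2q$, the cost is at least $2DqM$.

Otherwise, let $B$ consist of $q$ sites without a center. Their $DqM$ points pay 1 each. So do the kept points that lie in sites, of which there are at least $DqM-N$. At most $M\,e(B,A)$ points are counted twice.

Since $|A\cup B|\le3q$, a random $q$-subset of $A\cup B$ contains a given pair with probability at least $\frac{q(q-1)}{3q(3q-1)}\ge\frac1{15}$. Hence $e(B,A)\le15\eta Dq$, and the cost is at least $(2-16\eta)DqM$. Taking $\eta$ small proves the theorem. ∎

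### A.2 Proof of Lemma 2

Fix an optimal clustering with centers $C^*$. We have $\mathrm{OPT}>0$, since $k<n$. Guess $U\in[\mathrm{OPT},2\,\mathrm{OPT}]$ among the numbers $2^l d(i,j)^p$ with $1\le2^l\le2n$. Put
$$Q=\max\{24,8/\xi\},\qquad\zeta=\frac{\epsilon}{10L(2Q+1)^p}.$$

**Density radii.** Let $R(j)=\min\{r:|\mathrm{Ball}(j,r)|\,r^p\ge\zeta U\}$. At most $\zeta U/R(j)^p$ points lie at distance less than $R(j)$ from $j$. Treating these and the other points separately gives the following fact.

> $(\ast)$ If the cluster of $c$ costs at most $\zeta U$, then serving it from a point within distance $D\cdot R(c)$ of $c$ costs at most $2(D+1)^p\zeta U$.

Scan $X$ by nondecreasing $R$, and make $j$ an *anchor* unless an earlier anchor lies within $4R(j)$. The *cells* $\mathrm{Ball}(u,2R(u))$ of the anchors $u$ are disjoint. Each point $c$ has an anchor $u$ with $R(u)\le R(c)$ and $d(u,c)\le4R(c)$. Fix one, and call its cell $B(c)$. Then $B(c)\subseteq\mathrm{Ball}(c,6R(c))$.

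If the cell of $u$ contains no optimal center, the points of $\mathrm{Ball}(u,R(u))$ pay at least $\zeta U$. Thus at most $1/\zeta$ cells are *empty* in this sense.

Call $c\in C^*$ *crowded* if another center lies within $QR(c)$, and *lonely* otherwise. For a lonely $c$, the cell $B(c)$ contains no other center. Distinct lonely centers have distinct anchors, as $Q\ge8$.

Call $c$ *special* if its cluster costs more than $\zeta U$, or if it is lonely and $B(c)$ is empty. There are at most $2/\zeta$ special centers. Every other lonely center lies in $B(c)$.

**Weights.** Let $W(i)$ be the largest number of points of $X_i$ that $i$ can keep at cost at most $\zeta U$. Let $w^*(c)$ be the number that $c$ keeps in the optimum. Unless $c$ is special, $w^*(c)\le W(c)$.

Order $X$ by nondecreasing $W$, with fixed tie-breaking. Let $V$ be the last $2L$ points outside $C^*$, and put $\bar w=\min_VW$. This gives (d). Let $O_1$ consist of the points outside $V$ that follow the first point of $V$. All of them are optimal centers, and every other optimal center has $W\le\bar w$.

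Let $A$ be the first $3L$ crowded centers that are neither special nor in $O_1$, or all of them if there are fewer.

- In *Case I*, $|A|<3L$, and we put $w_0=\infty$.
- In *Case II*, $|A|=3L$, and we put $w_0=\max_AW\le\bar w$.

Let $C_1$ be the nonspecial centers outside $O_1\cup A$. Its crowded members have $W\ge w_0$, so in Case I there are none.

For a nonempty cell $B$, let $W_B=\max_{B\setminus V}W$. For a lonely $c\in C_1$, let $c^+\in B(c)\setminus V$ attain this maximum. For a crowded $c\in C_1$, let $c^+=c$. The *gain* of $c$ is $W(c^+)-w^*(c)\ge0$.

Let $G$ be the $L$ members of $C_1$ with the largest gains, or all of $C_1$ if it is smaller. Let $g$ be the largest gain in $C_1\setminus G$, or 0 if this set is empty. The total gain of $G$ is at least $Lg$.

**A reference solution.** In Case II, join each $c\in A$ to a nearest other center. Every subgraph of the resulting graph on $A$ has at most as many edges as vertices, so the graph is 3-colorable. Choose an independent set $A'\subseteq A$ of size $L$. Close its centers, and send each cluster to the chosen neighbor, which we call a *receiver*. In Case I, close nothing.

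Next, move each $c\in G$ to $c^+$ together with its points, and assign to $c^+$ the $W(c^+)$ nearest points of $X_{c^+}$.

A center that moves is lonely, and moves by at most $6R(c)$. This is less than its distance to any other center. The cluster of $c\in A'$ is therefore served from within $2QR(c)$ of $c$. By $(\ast)$, the cost increases by at most $5L(2Q+1)^p\zeta U\le\epsilon\,\mathrm{OPT}$.

In Case I, put $k^\circ=k$ and $\omega=g$. The reference solution keeps at least $n-b+Lg$ points. In Case II, put $k^\circ=k-L$ and $\omega=\bar w-w_0+g$. It keeps at least $n-b+Lg-Lw_0$ points. In both cases (2) holds.

**The template.** Let $C_2$ be the members of $C_1\setminus G$ that are not receivers, and let $O$ be all other centers of the reference solution. Then $|O\setminus O_1|\le2/\zeta+5L$. Each center of $C_2$ keeps exactly the points it kept in the optimum, at cost at most $\zeta U$.

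Call a cell $B$ *low* if it contains a lonely member of $C_2$ and $W_B<w_0$. The groups are the sets $B\setminus V$ for low cells $B$, with caps $W_B$. In Case I, put $P=\emptyset$. In Case II, let $P$ be the points outside $O\cup V$ whose distance from every low cell is at least $QR(u)/2$, where $u$ is that cell's anchor. This gives (c).

Consider a low cell $B(c)$ with anchor $u$. Any other reference center, and any point of another low cell, either equals an optimal center $c'\ne c$ or lies within $6R(c')$ of a lonely center $c'\neq c$. Its distance from $B(c)$ is therefore at least
$$(1-12/Q)\,d(c,c')\ge QR(u)/2 .$$
Since $\operatorname{diam}B(c)\le4R(u)$, property (b) follows. The same bound shows that in Case II all members of $C_2$ outside the groups lie in $P$. In Case I there are no such members.

A center $c\in C_2$ in a low cell $B$ satisfies $W_B-g\le w^*(c)\le W_B$. Any other $c\in C_2$ has $W(c^+)\ge w_0$, so $w_0-g\le w^*(c)\le\bar w$. Thus (1) holds. The reference solution is feasible for the linear program, which proves (a).

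**Enumeration.** The cells are determined by $U$, and $O_1$ by $U$ and $V$. Guess $O\setminus O_1$, $w_0$, $g$ and the empty cells.

Every low cell is nonempty, avoids $O_1$, and has $W_B<w_0$. A cell with these three properties contains no crowded member of $C_2$. If it is not low, it therefore contains a special center, a receiver, or a member of $A\cup G$. We guess these at most $2/\zeta+5L$ exceptions. The template is then determined by a constant number of guesses, each with polynomially many values. ∎

### A.3 Proof of Lemma 3

(a) By Markov's inequality, $y(\mathrm{Ball}(j,4r_j))\ge3/4$. Let $u,u'$ be leaders, with $u$ chosen later. Then $d(u,u')>8r_u\ge8r_{u'}$, so their two balls are disjoint and have total mass at least $3/2$. Both $s_u$ and $s_{u'}$ are thus at most $d(u,u')+4r_u\le2d(u,u')$. In particular, no point is near two leaders.

A tight point $j$ has a leader $u$ with $r_u\le r_j$ and
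$$d(j,u)\le8r_j\le8(s_u+d(j,u))/K .$$
Hence $d(j,u)\le\epsilon^2s_u$, and neither far points nor points of $F$ are tight. For $i\in F$ we get $(s_i/K)^p\le r_i^p\le(1-y_i)s_i^p$. So $y_i\le1-K^{-p}\le1-\sigma$.

(b) The first claim follows from the definition of $s_u$. For the second, $\mu_u$ has mass $\eta_u$ beyond distance $\epsilon^2s_u$, and $u$ is tight.

(c) If $j$ is tight, its leader from (a) is $u$, so $r_u\le r_j$. Otherwise $r_j\ge s_j/K\ge(1-\epsilon)s_u/K\ge r_u/2$.

The bundle $G_u$ has mass at least $1-\gamma$ and lies in $\mathrm{Ball}(j,2\epsilon s_u)$. Both $\mu_j$ and $\mu_u$ therefore put mass at least $1-\gamma$ in $\mathrm{Ball}(u,3\epsilon s_u)$, whose $y$-mass is below $1+\gamma$. It follows that $\sum_i\min(\mu_j(i),\mu_u(i))\ge1-3\gamma$. Minkowski's inequality on this common mass gives $d(j,u)\le2(r_j+r_u)\le6r_j$.

Couple $i\sim\mu_u$ and $i'\sim\mu_j$ so that they agree on the common mass. If $i\ne i'$, then $\mu_u(i)>0$ and $\mu_u(i')<y_{i'}$. Hence $d(u,i)\le d(u,i')$, and $d(j,i)\le d(j,i')+12r_j$. This happens with probability at most $3\gamma$. By Minkowski's inequality,
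$$\Bigl(\sum_i\mu_u(i)d(i,j)^p\Bigr)^{1/p}\le r_j+12(3\gamma)^{1/p}r_j\le(1+36\epsilon)r_j .$$

(d) Let $D=d(B,\operatorname{supp}y\setminus B)$ and $i\in B$. Then $r_i\le\xi D$ and $s_i\ge D$, so $i$ is tight. Its leader $u$ lies within $8\xi D$ of $i$. All of $B$ is within $9\xi D$ of $u$, and the remaining support is at distance at least $D/2$ from $u$. Thus $\mu_u=y|_B$ and $s_u\ge D/2$. Since $9\xi\le\epsilon^2/2$, we have $B\subseteq G_u$. ∎

### A.4 Proof of Lemma 4

The *drift* of a quantity is the sum, over all events, of the rate times the expected change. It is the expected change in step 2 multiplied by the total rate.

(a) An alive point $i$ dies at total rate $\sum_e\theta_{ie}y'_e+1-\phi_i=1$, and is selected at rate $y'_i$. Let $Y_i=y'_i$ while $i$ is alive, and $Y_i=\mathbf 1[i\in T]$ afterwards. This is a martingale, which gives the first claim.

For $i\ne e$, consider the quantity that equals $2y'_iy'_e$ while both are alive, and $Y_iY_e$ afterwards. In the first period, some member of the pair dies at rate at least 1. The new value is at most $y'_e$ if $i$ is selected, at most $y'_i$ if $e$ is selected, and zero otherwise. The drift is thus nonpositive. In the second period one factor is constant, so the drift is zero. This gives the second claim.

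The sets $N_i$ only shrink, so $\Phi$ never increases. It starts at most at 1, and hence $|E_1|\le\delta^{-2}$.

(b) Let $M=\sum_{i\text{ alive}}g_iy'_i\le1$ and $J_e=\sum_{i\text{ alive}}\theta_{ie}g_iy'_i\le1$. Note that $\sum_ey'_eJ_e\le M$.

In an event, the martingale $\langle g,Y\rangle$ gains $g_e$ if $e$ is selected, and loses $g_iy'_i$ for each $i$ that dies. The drift of its square is therefore at most
$$\sum_ey'_eg_e^2+\sum_i(g_iy'_i)^2+\sum_ey'_eJ_e^2\le2\delta M+\sum_ey'_eJ_e^2,$$
with all sums over alive points.

Call a pair $(i,e)$ with $i\ne e$ and $\theta_{ie}>0$ *deep* if opening $e$ would lower $\phi_i$ by at least $\delta$, and *shallow* otherwise. After step 1, the deep pairs contribute at most $\delta$ to $J_e$. The term $i=e$ also contributes at most $\delta$. Let $J'_e$ be the contribution of the shallow pairs.

For such a pair, opening $e$ lowers $\phi_i$ by the sum of $\theta_{ie'}y'_{e'}$ over all $e'$ with $d(i,e')\ge d(i,e)$. Applying this to the nearest shallow $e$ shows that $\sum_{e:(i,e)\text{ shallow}}\theta_{ie}y'_e\le\delta$. Hence $\sum_ey'_eJ'_e\le\delta M$, and
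$$\sum_ey'_eJ_e^2\le2\delta\sum_ey'_eJ_e+\sum_ey'_eJ'_e\le3\delta M .$$

The drift of $M$ is $-M$. Thus $\langle g,Y\rangle^2+5\delta M$ is a supermartingale, which proves (b).

(c) Consider the first event in which a point $i$ of the ball dies. Before it, the alive mass within $2s$ of $i$ is at least 1. If $d(i,S_0)>2s$, then $i$ cannot be dropped, and only a selected point within $2s$ can kill it. So $d(i,S_0)\le2s$ after the event.

(d) Write $d_i=d(i,j)$. For $i\ne h$, put $\alpha_i=(3^p+1)/2$ and $\pi_i=d_i^p$. Put $\alpha_h=3^p/2$ and $\pi_h=0$. On ultrametrics, use $\alpha_i=2$ and $\alpha_h=1$ instead. In all cases $\alpha_i\le\rho-\mathbf 1[i=h]$.

In this proof, sums range over the alive points, $m=\sum_ix_i$ is their current total, and $D=\min\{\bar D,d(j,S_0)^p\}$. Define
$$\Psi=(1-m)D+\sum_i\alpha_ix_id_i^p .$$
Whenever a point $i$ is selected, flip an independent coin with success probability $x_i/y'_i$. At the first success, *freeze* $\Psi$ at the value $\pi_i$.

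The final value of $\Psi$ is at least $d(j,S_0)^p$, unless $h$ is selected and its coin succeeds. The coins do not affect the algorithm. Hence the final expectation of $\Psi$ is at least the left side of (d). Its initial value is at most the right side, and step 1 cannot increase it. It suffices to show that its drift is nonpositive.

Freezing events contribute $\sum_ix_i(\pi_i-\Psi)$. In any other event, $D$ falls to some $D'\le D$, and $\Psi$ increases by at most the sum of $x_i(D'-\alpha_id_i^p)$ over the points $i$ that die. Point $i$ dies in such an event at rate
$$1-\sum_ex_e\theta_{ie}=(1-m)+\sum_ex_e(1-\theta_{ie}).$$

Suppose that $\theta_{ie}<1$. Either $d(i,S_0)\le d(i,e)$ already, or $\phi_i=1$ and only points within $d(i,e)$ of $i$ can kill it. Whenever $i$ dies, we therefore have $D'\le(2d_i+d_e)^p$. Use this bound for the part $x_e(1-\theta_{ie})$ of the rate, and $D'\le D$ for the part $1-m$. The terms in $D$ cancel, and the drift is at most
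$$\sum_ix_i(\pi_i-\alpha_id_i^p)+\sum_{i,e}x_ix_e(1-\theta_{ie})\bigl((2d_i+d_e)^p-\alpha_id_i^p\bigr).\tag{8}$$

By convexity, the last bracket is at most $(2\cdot3^{p-1}-\alpha_i)d_i^p+3^{p-1}d_e^p$. Both coefficients are nonnegative, and $m\le1$. So the double sum is at most $\sum_ix_i(3^p-\alpha_i)d_i^p$. Since $\pi_i+3^pd_i^p=2\alpha_id_i^p$ for every $i$, including $h$, expression (8) is at most zero.

On an ultrametric, $\max(d_i,d_e)$ replaces $2d_i+d_e$ in (8). The bracket is then at most $d_e^p$, while $\pi_i-\alpha_id_i^p=-d_i^p$ for every $i$. The drift is again nonpositive. ∎
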